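# Joint Scaling Laws of Random Feature Models: Sharp Worst-Case Exponents Beyond the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian random feature model of Maloney, Roberts and Sully, solved at arbitrary ridge by Zhang, the optimal test loss with $N$ features and $T$ samples is of order $N^{-\alpha}+T^{-\alpha}$. We determine how much of this joint law survives without Gaussianity. Keeping noiseless labels and a teacher distributed like a feature, we consider all models that have a bounded $q$-th moment and obey the Gaussian scaling bounds at $T=\infty$ and at $N=\infty$ for every ridge. For each finite $q\ge2$ we find the worst-case loss of the best learning rule, up to constants, for all $N$ and $T$. For sub-exponential features the worst-case exponent at $N=T$ is $2\alpha/(2+\alpha)$, $2\alpha/3$ or $\alpha-1$, with transitions at $\alpha=1$ and $\alpha=3$. The lower bounds hold even if the learner knows the model. We also construct a single model with exact feature-sample duality in which $N=T$ is polynomially suboptimal for the best rule at fixed $NT$.

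## I. Introduction

Scaling laws are used to decide how to divide a budget between a larger model and a larger data set [1,2]. The simplest ones concern one resource at a time: the loss falls as $N^{-\alpha_N}$ when data are plentiful, and as $T^{-\alpha_T}$ when parameters are plentiful. A budget decision requires the loss when both are scarce. The usual choice is the additive law

$$\mathcal L(N,T)\asymp N^{-\alpha_N}+T^{-\alpha_T}. \tag{1}$$

Solvable models support this choice [3–6]. For the Gaussian model of Ref. [4], Zhang [5] resummed the planar diagrams at arbitrary ridge parameter $\gamma$. The optimal loss is of order $(1/N+1/T)^\alpha$, and the optimal ridge is of order $(1/N+1/T)^{\alpha-1}$. That work also traced the equality $\alpha_N=\alpha_T=\alpha$ to a duality between features and samples. Rigorous formulas for the ridge loss are known when the singular functions of the feature map satisfy a Gaussian-like concentration inequality [7], and Refs. [8,9] give bounds for more general features and sufficiently regular targets. Sparse inputs can make the two exponents in Eq. (1) differ [10], and feature learning can spoil the duality [11]. On the empirical side, the additive form itself has been questioned [12].

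The purpose of this paper is to find how far the joint law of Ref. [5] can be extended. We grant a model both one-variable limits of that solution, up to constants and with their full dependence on the ridge. Otherwise we assume only a moment bound. As in Ref. [5], the labels are noiseless and the teacher has the distribution of a feature. We then find the best loss that can be guaranteed at finite $N$ and $T$ (Theorem 1). For sub-exponential features and $N=T$, it is $N^{-\alpha_\star}$ up to a squared logarithm, where

$$\alpha_\star=\begin{cases}2\alpha/(2+\alpha) & (\alpha\le1),\\ 2\alpha/3 & (1\le\alpha\le3),\\ \alpha-1 & (\alpha\ge3).\end{cases} \tag{2}$$

Thus Eq. (1) can fail by a power of $N$ for every $\alpha$, whatever the learning rule, and Eq. (2) gives the largest possible failure. To our knowledge neither direction was known. The nearest analogue we know of is in numerical linear algebra, where the standard squared-error guarantee has a factor $k+1$ for selecting $k$ columns and $(k+1)^2$ for selecting both rows and columns [13]. There the selection may depend on the whole matrix, whereas here it is random.

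A second motivation concerns duality. Together with Eq. (1), equal exponents imply that a budget $NT$ is best spent at $N\asymp T$. Duality alone does not imply this. We construct an exactly self-dual model, with the spectrum and one-variable laws of the Gaussian model up to constants, whose best allocations lie on two asymmetric branches (Theorem 2).

Sec. II defines the models. Sec. III proves the matching bounds, and Sec. IV discusses them. Sec. V constructs the self-dual example, and Sec. VI concludes. App. A collects elementary facts about the one-variable laws.

## II. Model

A model is a square-integrable function $\Phi(u,x)$ on a product of probability spaces $(\mathcal U,\mu)$ and $(\mathcal X,\nu)$. Draw $u_0,\dots,u_N\sim\mu$ and $x_0,\dots,x_T\sim\nu$ independently. Here $u_0$ is the teacher and $x_0$ is the test sample. For $1\le j\le N$ and $1\le a\le T$, set

$$\varphi_{ja}=\Phi(u_j,x_a),\qquad y_a=\Phi(u_0,x_a),\qquad \widehat\varphi_j=\Phi(u_j,x_0),\qquad \widehat y=\Phi(u_0,x_0).$$

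These entries fill an $(N+1)\times(T+1)$ array, and the student must predict its corner $\widehat y$. We therefore also call features *rows* and samples *columns*.

A *learning rule* is any measurable function $f(\varphi,y,\widehat\varphi)$. Its loss is $\langle(f-\widehat y)^2\rangle$, where brackets denote expectation. We write $\mathcal L_\star(N,T)$ for the infimum over all rules, including rules designed with knowledge of $\Phi,\mu,\nu$. One rule is ridge regression,

$$\widehat z=y\varphi^{\mathsf T}(\gamma+\varphi\varphi^{\mathsf T})^{-1}\widehat\varphi=y(\gamma+\varphi^{\mathsf T}\varphi)^{-1}\varphi^{\mathsf T}\widehat\varphi, \tag{3}$$

whose loss we call $\mathcal L_\gamma(N,T)$. Transposing the array leaves $\widehat z$ unchanged; Ref. [14] discusses this identity for panel data. Every statement below therefore has a dual with rows and columns exchanged.

The Gaussian model of Refs. [4,5], with infinite latent dimension and unit normalizations, is

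$$\Phi_{\rm G}(u,x)=\sum_{I\ge1}I^{-(1+\alpha)/2}u_Ix_I,$$

where all $u_I,x_I$ are independent standard Gaussians. By the singular value decomposition, any model has the form $\sum_I\sqrt{\lambda_I}\,u_Ix_I$ with orthonormal random variables $u_I$ and $x_I$. So we have only dropped Gaussianity. The ridge loss depends on the teacher only through its second moments. Hence our lower bounds also apply to optimally tuned ridge regression with a Gaussian teacher.

To define the one-variable laws, put $\gamma=NTg$. At $T=\infty$, a student with $n'$ features minimizes the population objective. Its mean minimum is

$$A(n',g)=\Big\langle\min_{\theta}\Big\{\big\|\Phi(u_0,\cdot)-\sum_{j=1}^{n'}\theta_j\Phi(u_j,\cdot)\big\|^2_{L^2(\nu)}+n'g|\theta|^2\Big\}\Big\rangle .$$

The test loss $L_A(n',g)$ is the mean of the first term at the minimizer. The dual quantities $B(n',g)$ and $L_B(n',g)$ describe kernel ridge regression with $n'$ samples, which is the case $N=\infty$. In the Gaussian model all four are of order $n'^{-\alpha}+g^{\alpha/(1+\alpha)}$ for $g\le1$ (App. A).

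**Definition.** For $\alpha>0$ and $2\le q<\infty$, the class $\mathcal M_{\alpha,q}$ consists of the models with $\|\Phi\|_{L^q}\le1$ and

$$A(n',g),\ B(n',g)\ \le\ n'^{-\alpha}+g^{\alpha/(1+\alpha)}\qquad\text{for all } n'\ge1,\ g>0. \tag{4}$$

We use $q=\infty$ to label the *sub-exponential* class, in which the moment condition is $\|\Phi\|_{L^s}\le s/2$ for all $s\ge2$.

Imposing Eq. (4) on the test losses $L_A,L_B$ instead would change only constants (App. A). Constants can in turn be removed by rescaling, since $A_{c\Phi}(n',g)=c^2A_\Phi(n',g/c^2)$. In particular, a multiple of $\Phi_{\rm G}$ lies in each class.

Throughout, we write

$$n=\min(N,T),\qquad \eta=1-2/q .$$

Constants implied by $\lesssim$ and $\asymp$ depend only on $\alpha$ and $q$, and in Sec. V also on $\beta$. We use two standard facts.

- *Chernoff bound.* A binomial variable with mean $\bar K$ is below $\bar K/2$ with probability at most $e^{-\bar K/8}$.
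- *Gaussian interpolation.* Let $Z\in\mathbb R^{m\times K}$ and $\xi\in\mathbb R^m$ have independent standard Gaussian entries, with $K\ge m+2$. The shortest solution of $Z\theta=\xi$ satisfies
$$|\theta|^2\sim\chi^2_m/\chi^2_{K-m+1},\qquad \langle|\theta|^2\rangle=\frac{m}{K-m-1}. \tag{5}$$

## III. Solution

### A. Two leverages

In this subsection and the next, $\Phi\in\mathcal M_{\alpha,q}$ and $n\ge6$. Fix a real number $r\in[1,n]$ and set

$$g=r^{-1-\alpha},\qquad \gamma=NTg .$$

By Eq. (4), population regression on at least $N/10$ features, with a penalty of at most $2Ng|\theta|^2$, has mean minimum $\lesssim r^{-\alpha}$. We use the one-variable laws only through this bound and its dual.

For integers $N'\in[N/2,N]$ and $T'\in[T/2,T]$, run ridge regression with this $\gamma$ on the first $N'$ features and $T'$ samples. Let $e=\widehat z-\widehat y$. The leverages of the test sample and of the teacher are

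$$\begin{aligned}\ell_x&=\widehat\varphi^{\mathsf T}(\gamma+\varphi\varphi^{\mathsf T})^{-1}\widehat\varphi=\gamma^{-1}\min_d\big\{|\widehat\varphi-\varphi d|^2+\gamma|d|^2\big\},\\ \ell_u&=y(\gamma+\varphi^{\mathsf T}\varphi)^{-1}y^{\mathsf T}=\gamma^{-1}\min_\theta\big\{|y-\theta\varphi|^2+\gamma|\theta|^2\big\}.\end{aligned} \tag{6}$$

The student can compute both. We first show that ridge regression is accurate when either one is small. An overline denotes the uniform average over $(N',T')$.

**Lemma 1.** $\ \overline{\langle e^2/(1+\ell_x)\rangle}+\overline{\langle e^2/(1+\ell_u)\rangle}\lesssim r^{-\alpha}$.

*Proof.* We use the sequential identity for ridge regression [15]. Fix $N'$, and let $\varphi_a$ be the feature vector of sample $a$. The training objective on the first $t$ samples has the form

$$V_t+(\theta-\theta_t)H_t(\theta-\theta_t)^{\mathsf T},\qquad H_t=\gamma+\sum_{a\le t}\varphi_a\varphi_a^{\mathsf T}, \tag{7}$$

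where $V_t\ge0$ is its minimum. Adding one sample and minimizing gives

$$V_{t+1}-V_t=\frac{(y_{t+1}-\theta_t\varphi_{t+1})^2}{1+\varphi_{t+1}^{\mathsf T}H_t^{-1}\varphi_{t+1}} .$$

The new sample is distributed like a test sample. So the mean increment is $\langle e^2/(1+\ell_x)\rangle$ at sample size $t$. The sum over $0\le t\le T$ is $\langle V_{T+1}\rangle$. Inserting the population minimizer shows that this is $\lesssim(T+1)r^{-\alpha}$. At least $(T+1)/2$ of these nonnegative terms have $t\ge T/2$, which proves the first bound. The second is its dual. ∎

Next we show that the two leverages are rarely large together. They depend on the same training set, so their means cannot simply be multiplied.

**Lemma 2.** For every $(N',T')$ as above,

$$\langle\ell_x\ell_u\rangle\lesssim\frac{r^2}{NT},\qquad \langle e^2\rangle\lesssim r^{1-\alpha}.$$

*Proof.* Split the features into three nearly equal blocks $U_1,U_2,U_3$, and the samples into $X_1,X_2,X_3$. Each $U_i$ has at least $N/10$ elements, and each $X_k$ has at least $T/10$. Let $\theta^{(i)}$ minimize the population objective with penalty $(\gamma/T')|\theta|^2$ among vectors supported on $U_i$. Define

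$$F_{ik}=\sum_{a\in X_k}\Big[(y_a-\theta^{(i)}\varphi_a)^2+\frac{\gamma}{T'}|\theta^{(i)}|^2\Big].$$

This depends only on $(u_0,U_i,X_k)$, and $\langle F_{ik}\rangle\lesssim Tr^{-\alpha}$. Let $G_{jl}$ be the dual quantity, with coefficients supported on $X_l$ and errors summed over $U_j$. It depends only on $(x_0,U_j,X_l)$, and $\langle G_{jl}\rangle\lesssim Nr^{-\alpha}$. By Eq. (6),

$$\gamma\ell_u\le F\equiv\min_i\sum_kF_{ik},\qquad \gamma\ell_x\le G\equiv\min_l\sum_jG_{jl}.$$

For each $i$ choose $k(i)$ with $F_{i,k(i)}\ge F/3$. For each $l$ choose $j(l)$ with $G_{j(l),l}\ge G/3$. Among the nine pairs $(i,l)$, three have $l=k(i)$ and three have $i=j(l)$. Some pair has neither property, so

$$FG\le9\sum_{i\ne j,\ k\ne l}F_{ik}G_{jl}.$$

The two factors in each term are independent. Hence $\langle FG\rangle\lesssim NTr^{-2\alpha}$, and dividing by $\gamma^2$ gives the first claim.

For the second, take the index $i$ attaining $F$. The training objective at $\theta^{(i)}$ equals $F$. Eq. (7) and the Cauchy–Schwarz inequality then give $(\widehat z-\theta^{(i)}\widehat\varphi)^2\le F\ell_x$. Therefore

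$$e^2\le2\sum_{i=1}^3(\widehat y-\theta^{(i)}\widehat\varphi)^2+2FG/\gamma .$$

The mean of the right side is $\lesssim r^{-\alpha}+r^{1-\alpha}$. ∎

### B. Gated ridge regression

For a threshold $\tau\ge1$, define the rule

$$f_{r,\tau}=\overline{\widehat z\,\mathbf 1\{\min(\ell_x,\ell_u)\le\tau\}} .$$

Shrinking predictions at test points of high leverage is an idea of Forster and Warmuth [16]; see also Ref. [17]. Duality lets us keep the prediction unless the teacher has high leverage as well.

We have $e^2\mathbf 1\{\ell\le\tau\}\le(1+\tau)e^2/(1+\ell)$ for either leverage. Convexity and Lemma 1 give

$$\langle(f_{r,\tau}-\widehat y)^2\rangle\lesssim\tau r^{-\alpha}+\overline{\langle\widehat y^{\,2}\,\mathbf 1\{\ell_x>\tau,\ \ell_u>\tau\}\rangle}. \tag{8}$$

Write $\tau=r/m$ with $1\le m\le r$. By Lemma 2 and Markov's inequality, the event in Eq. (8) has probability $\lesssim m^2/NT$. For finite $q$, Hölder's inequality bounds the last term by a constant times $(m^2/NT)^\eta$. For $q=\infty$, we use the moment of order $2+\log NT$, which gives the same bound times $\log^2NT$.

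We now choose the best $r\in[m,n]$. For each real $m\in[1,n]$ we obtain a rule with

$$\text{loss}\ \lesssim\ h(m)+v(m), \tag{9}$$

up to that logarithm when $q=\infty$. Here

$$h(m)=\min_{m\le r\le n}\frac{r^{1-\alpha}}m=\begin{cases}m^{-\alpha}&(\alpha\le1),\\ n^{1-\alpha}/m&(\alpha\ge1),\end{cases}\qquad v(m)=\Big(\frac{m^2}{NT}\Big)^{\eta}.$$

### C. A mixture with a hidden corner

We next build a model in which every rule has loss at least of order $\min\{h(m),v(m)\}$. It has a rare class of rows and a rare class of columns. With unlimited data, the student can use common features to memorize labels on the rare columns at little cost, and dually with unlimited features. The block where the two rare classes meet can therefore carry far more weight than the one-variable laws suggest. At finite $N$ and $T$, a symmetry will hide half of that weight.

By duality, assume $N\le T$. Take an integer $m\in[1,N]$ and a real number $r_0\le N$ such that

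$$r_0^{-\alpha}\le\min\{h(m),v(m)\}. \tag{10}$$

Since $h(m)\le m^{-\alpha}$, this implies $r_0\ge m$. Let $r_j=2^jr_0$ for $0\le j\le J$, where $J$ is the largest index with $r_J\le N$. Put

$$b_j^2=r_j^{-\alpha},\qquad \sigma_j^2=m\,r_j^{-1-\alpha}\le b_j^2,\qquad w_j=\frac1{8(j+1)^2}.$$

Set $\sigma_j'=\sigma_j$, except that $\sigma_J'=0$ when $N<T$.

A row consists of a class $s$ and an independent standard Gaussian vector $\xi\in\mathbb R^m$. The rare class $*$ has probability $\mu_*=m/4N$. Classes $P_j$ and $P_j'$ each have probability $w_j$. A column similarly consists of a class $t$ and a Gaussian vector $\zeta\in\mathbb R^m$. Its classes are $*$, with probability $\nu_*=m/4T$, and $Q_j,Q_j'$, each with probability $w_j$. On both sides, the remaining probability goes to a class on which $\Phi=0$. Define

$$\Phi\big((s,\xi),(t,\zeta)\big)=\frac{W_{st}}{\sqrt{\mu_s\nu_t}}\,\frac{\xi\cdot\zeta}{\sqrt m}, \tag{11}$$

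with the following table. Entries joining different values of $j$ vanish.

| $W$ | $*$ | $Q_j$ | $Q_j'$ |
|---|---|---|---|
| $*$ | $b_0$ | $0$ | $b_j$ |
| $P_j$ | $b_j$ | $\sigma_j$ | $0$ |
| $P_j'$ | $0$ | $0$ | $\sigma_j'$ |

When $N=T$, identifying $P_j$ with $Q_j'$ and $P_j'$ with $Q_j$ makes $\Phi$ a symmetric function. In all cases

$$\|\Phi\|_{L^2}^2=\sum_{s,t}W_{st}^2\lesssim r_0^{-\alpha}. \tag{12}$$

We check the moment condition first. A nonzero entry at level $j$ has $W_{st}^2\le2^{-j\alpha}b_0^2$ and $\mu_s\nu_t\ge w_j^2\mu_*\nu_*$, where the entry $W_{**}$ counts as level $0$. Eq. (10) gives $b_0^2\le(16\mu_*\nu_*)^\eta$. Hence

$$W_{st}^2/(\mu_s\nu_t)^\eta\lesssim2^{-j\alpha}(j+1)^4 .$$

Conditioning on $\zeta$ and using Jensen's inequality shows that $\xi\cdot\zeta/\sqrt m$ has $L^k$ norm at most $k$ for all $k\ge2$. For finite $q$ it follows that

$$\|\Phi\|_{L^q}^q\le q^q\sum_{s,t}\big[W_{st}^2/(\mu_s\nu_t)^\eta\big]^{q/2}\lesssim1 .$$

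For $q=\infty$, the prefactors in Eq. (11) are uniformly bounded, which gives the sub-exponential condition up to a constant.

**Lemma 3.** In this model, every rule using at most $N$ features and $T$ samples has loss at least $r_0^{-\alpha}/2$.

*Proof.* Condition on all class labels, and suppose that the teacher and the test sample are both rare. Condition also on the Gaussian vectors of the rare *training* rows and rare *training* columns. Let $V\subset\mathbb R^m$ be their joint span. Let $S$ be the reflection equal to $1$ on $V$ and to $-1$ on $V^\perp$.

Apply $S$ to the vectors of all rows in the classes $P_j$, all columns in the classes $Q_j$, and all rare columns, including the test column. This preserves the conditional distribution.

By the table, each nonzero entry outside the rare-rare block involves either two reflected vectors or none, so it is unchanged. Each observed rare-rare entry has at least one of its vectors in $V$, so it is also unchanged. The student thus sees the same data.

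Now write $\widehat y=\widehat y_V+\widehat y_\perp$ by splitting $\xi_0\cdot\zeta_0$ along $V$ and $V^\perp$. The reflection fixes $\widehat y_V$ and reverses $\widehat y_\perp$. The conditional loss of any rule is therefore at least the conditional mean of $\widehat y_\perp^{\,2}$, which is

$$\frac{b_0^2}{\mu_*\nu_*}\,\frac{\dim V^\perp}{m}.$$

The teacher and test sample are both rare with probability $\mu_*\nu_*$, independently of $V$. Finally, $\langle\dim V^\perp\rangle\ge m-N\mu_*-T\nu_*=m/2$. ∎

### D. One-variable laws of the mixture

It remains to verify Eq. (4) at every size and ridge. We first reduce this to a question about the rows $W_s$ of the table. Given $n'$ sampled rows, call a class $s$ *full* if it contains at least $\max(n'\mu_s/2,\,4m)$ of them.

**Lemma 4.** For a model of the form (11),

$$A(n',g)\le\Big\langle\sum_s\min_c\Big\{\big|W_s-\sum_{s'\text{ full}}c_{s'}W_{s'}\big|^2+4gm|c|^2\Big\}\Big\rangle. \tag{13}$$

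*Proof.* Condition on the class labels, and let the teacher be $(s,\xi_0)$. By Eq. (5), the sampled rows of a full class $s'$ can reproduce the row $(s',\xi_0)$ exactly. The coefficients have mean squared norm at most $4m/(n'\mu_{s'})$. Multiply them by $c_{s'}\sqrt{\mu_{s'}/\mu_s}$ and combine the full classes. The resulting mean objective, multiplied by $\mu_s$, is at most the expression in braces. ∎

We call the $s$-th minimum in Eq. (13) the *cost* of class $s$. It is at most $|W_s|^2$, and at most $4gm$ if $s$ is full.

**Lemma 5.** The mixture satisfies $A(n',g),\,B(n',g)\lesssim n'^{-\alpha}+g^{\alpha/(1+\alpha)}$ for all $n'\ge1$ and $g>0$.

*Proof.* Put $r=\min(n',g^{-1/(1+\alpha)})$, so that $gr\le r^{-\alpha}$. We must show $A,B\lesssim r^{-\alpha}$. Let $z=r/r_0$. By Eq. (12), we may assume that $z$ exceeds a large constant. Set $k=\min(J,\lfloor\log_2z\rfloor)$.

*Common classes.* For $j\le k$ we have

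$$n'w_j\ge\frac{r_0z}{8(1+\log_2z)^2}\ge8m .$$

By the Chernoff bound, all classes $P_j,P_j'$ with $j\le k$ are full outside an event of probability $\lesssim z^{-\alpha}$. By Eq. (12), that event contributes $\lesssim z^{-\alpha}r_0^{-\alpha}=r^{-\alpha}$. We work outside it from now on.

These classes cost at most $8gm(k+1)\le8gr$ in total. The classes with $j>k$ cost at most $3\sum_{j>k}b_j^2\lesssim r^{-\alpha}$, because either this sum is empty or $r_{k+1}>r$. The same argument treats the common columns in the bound for $B$.

*Rare rows.* Approximate $W_*$ by

$$\frac{b_0}{b_k}W_{P_k}+\sum_{j<k}\frac{b_j}{\sigma_j}W_{P_j'} .$$

The first term reproduces the rare-rare entry. Eq. (10) gives $m\,r_0^{-\alpha}\le r_k^{1-\alpha}$, so the squared residual is

$$\frac{m\,r_0^{-\alpha}}{r_k}+\sum_{j\ge k}b_j^2\lesssim r_k^{-\alpha}.$$

By the same inequality, the penalty is

$$4g\Big(m\,r_0^{-\alpha}r_k^\alpha+\sum_{j<k}r_j\Big)\le8gr_k .$$

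If $r\le32N$, then $r_k\ge r/64$ and the cost is $\lesssim r^{-\alpha}$. If $r>32N$, the rare class is itself full except with probability $e^{-r/32N}$. When it is not full, the approximation above costs $\lesssim N^{-\alpha}+gr$. The mean cost is then $\lesssim gr+N^{-\alpha}e^{-r/32N}\lesssim r^{-\alpha}$.

*Rare columns.* For $N=T$ the model is symmetric, so $B=A$. For $N<T$, approximate the rare column of $W$ by

$$\frac{b_0}{b_k}W_{\cdot\,Q_k'}+\sum_{j\le k}\frac{b_j}{\sigma_j}W_{\cdot\,Q_j}.$$

The penalty is again $\lesssim gr_k$. The squared residual is $(b_0\sigma_k'/b_k)^2+\sum_{j>k}b_j^2$. If $k<J$, then $r_k>r/2$ and this is $\lesssim r^{-\alpha}$ as before. If $k=J$, it vanishes because $\sigma_J'=0$. ∎

A constant multiple of the mixture therefore belongs to $\mathcal M_{\alpha,q}$, with the constant depending only on $\alpha$ and $q$.

### E. Result

Define

$$\mathcal E(N,T)=n^{-\alpha}+\begin{cases}(NT)^{-\alpha\eta/(\alpha+2\eta)}&(\alpha\le1),\\[4pt] \min\Big\{n^{1-\alpha},\ \Big(\dfrac{n^{2-2\alpha}}{NT}\Big)^{\eta/(1+2\eta)}\Big\}&(\alpha\ge1).\end{cases} \tag{14}$$

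**Theorem 1.** Let $\alpha>0$, $2\le q\le\infty$ and $N,T\ge1$.

(a) Some model in $\mathcal M_{\alpha,q}$, which may depend on $N$ and $T$, has $\mathcal L_\star(N,T)\gtrsim\mathcal E(N,T)$.

(b) A rule depending only on $N,T,\alpha,q$ has loss $\lesssim\mathcal E(N,T)$ on every model in $\mathcal M_{\alpha,q}$. For $q=\infty$ this bound carries an extra factor $\log^2(2+NT)$.

(c) Ridge regression with $\gamma=NTn^{-1-\alpha}$ has loss $\lesssim n^{1-\alpha}$ on every model in $\mathcal M_{\alpha,q}$, provided $n\ge6$.

*Proof.* Part (c) is Lemma 2 with $r=n$ and $(N',T')=(N,T)$.

Extend the power laws $h$ and $v$ to all $m>0$, and let $m_\star$ solve $h(m_\star)=v(m_\star)$. Explicitly,

$$m_\star=(NT)^{\eta/(\alpha+2\eta)}\quad(\alpha\le1),\qquad m_\star=\big[n^{1-\alpha}(NT)^\eta\big]^{1/(1+2\eta)}\quad(\alpha\ge1).$$

The second term of Eq. (14) equals $D\equiv h(\max(1,m_\star))$. Also, $h(n)=n^{-\alpha}$.

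For (b), the zero rule suffices when $n<6$. Otherwise, if $m_\star\ge1$, use Eq. (9) with $m=\min(m_\star,n)$. If $m_\star<1$, then $\alpha>1$ and $D=n^{1-\alpha}$, so part (c) applies.

For (a), the Gaussian model has $\mathcal L_\star\gtrsim n^{-\alpha}$ (App. A). This settles the case $D\le4n^{-\alpha}$. In the remaining case $m_\star<n$, and the integer $m=\max(1,\lfloor m_\star\rfloor)$ satisfies $\min\{h(m),v(m)\}\ge D/4$. Define $r_0$ by $r_0^{-\alpha}=D/4$. Then $r_0\le n$ and Eq. (10) holds. Lemma 3, applied to the rescaled mixture, gives $\mathcal L_\star\gtrsim D$. ∎

## IV. Discussion

### A. Scaling law at equiparameterization

At $N=T$, Eq. (14) is of order $N^{-\alpha_\star}$, where

$$\alpha_\star=\max\Big\{\alpha-1,\ \frac{2\eta\alpha}{2\eta+\min(\alpha,1)}\Big\}. \tag{15}$$

For $q=\infty$ this is Eq. (2). In every class, $\alpha-1\le\alpha_\star<\alpha$. So at most one unit of the exponent can be lost, and even sub-exponential tails do not prevent some loss.

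With only a second moment, $\alpha_\star=\max(\alpha-1,0)$. The value $\alpha=1$, at which the optimal ridge of Ref. [5] is independent of size, then becomes a threshold. For $\alpha\le1$, no rule has loss tending to zero uniformly over $\mathcal M_{\alpha,2}$.

### B. Role of the ridge parameter

Suppose $N\asymp T$ and $\alpha\ge1+2\eta$. Then $\mathcal E\asymp n^{1-\alpha}$, and Theorem 1(c) shows that plain ridge regression attains the worst-case optimal rate. It does so at $\gamma\asymp n^{1-\alpha}$, which is the scaling of the optimal ridge in Ref. [5]. In this range the Gaussian prescription for $\gamma$ remains rate-optimal in the worst case, although the Gaussian prediction for the loss can be too small by a factor of order $n$.

For $q>2$ and $\alpha<1+2\eta$, our matching upper bound uses the gated rule. We have not determined the exact worst-case rate of plain ridge regression in that range.

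### C. When the additive law returns

Let $2<q<\infty$ and $n\to\infty$. By Eq. (14), the rate $N^{-\alpha}+T^{-\alpha}$ is attainable throughout $\mathcal M_{\alpha,q}$ if and only if

$$\max(N,T)\gtrsim\min(N,T)^{1+\alpha/\eta}.$$

In the Gaussian model, a resource is effectively infinite once it is a constant multiple of the other. In general it must exceed the other by this power.

## V. Duality

The model in Theorem 1(a) depends on $N$ and $T$. We now combine the mixtures into one model that works at all sizes. Call a model *self-dual* if its row and column spaces coincide and $\Phi(u,x)=\Phi(x,u)$. Transposing the array then gives $\mathcal L_\gamma(N,T)=\mathcal L_\gamma(T,N)$ and $\mathcal L_\star(N,T)=\mathcal L_\star(T,N)$ exactly.

**Theorem 2.** Let $\alpha>0$, $2<q\le\infty$ and $\alpha_\star\le\beta\le\alpha$, with $\alpha_\star$ as in Eq. (15). There is a self-dual model in $\mathcal M_{\alpha,q}$ with the following properties.

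(a) Its spectrum is $\lambda_I\asymp I^{-1-\alpha}$. Its one-variable test losses satisfy $L_A=L_B\asymp n'^{-\alpha}+g^{\alpha/(1+\alpha)}$ for all $n'\ge1$ and $0<g\le1$.

(b) There is a constant $\kappa$ such that, for all $N,T$ with $\bar n=\max(N,T)\ge3$,

$$n^{-\alpha}+\bar n^{-\beta}(\log\bar n)^{-\kappa}\ \lesssim\ \mathcal L_\star(N,T)\ \lesssim\ n^{-\alpha}+\bar n^{-\beta}(\log\bar n)^{\kappa}. \tag{16}$$

*Proof.* **Construction.** Let $\Phi_0=\Phi_{\rm G}$. For $i\ge1$, let $\Phi_i$ be the symmetric mixture with $N=T=2^i$ and

$$r_0^{-\alpha}=\max(2^{-i\alpha},\,2^{-i\beta}/4).$$

There is an integer $m=m_i$ satisfying Eq. (10). If the first term is larger, take $m_i=2^i$. Otherwise take $m_i=\max(1,\lfloor m_\star\rfloor)$, for which $\min\{h,v\}\ge2^{-i\alpha_\star}/4$.

Choose probabilities $\omega_i\propto(i+1)^{-2}$ for $i\ge0$. Each row and each column first selects a component $i$ with probability $\omega_i$. Set $\Phi=\omega_i^\alpha\Phi_i$ when both select $i$, and $\Phi=0$ when their selections differ. This model is self-dual, and it inherits the moment condition up to a constant.

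**One-variable laws.** Among $n'$ sampled rows, let $K_i$ lie in component $i$. Put $p=\alpha/(1+\alpha)$. By Lemma 5 and App. A, teachers in that component contribute to $A(n',g)$ at most a constant times

$$\omega_i^{2+2\alpha}\Big\langle(K_i+1)^{-\alpha}+\Big(\frac{n'g}{(K_i+1)\,\omega_i^{1+2\alpha}}\Big)^{p}\Big\rangle\lesssim\omega_i^{2+\alpha}n'^{-\alpha}+\omega_i^2g^p .$$

Here we used $\langle(K_i+1)^{-s}\rangle\lesssim(n'\omega_i)^{-s}$ for $s=\alpha$ and $s=p$, which follows from the Chernoff bound. The sum over $i$ converges. After a constant rescaling, $\Phi\in\mathcal M_{\alpha,q}$.

The Gaussian component gives $\lambda_I\gtrsim I^{-1-\alpha}$. Eq. (4) and Eq. (A2), with $g\to0$, give $n'\lambda_{2n'}\le\sum_{I>n'}\lambda_I\le n'^{-\alpha}$. This is the matching upper bound on the spectrum. The same two equations then give the rest of (a).

**Lower bound.** Choose $i$ with $\bar n\le2^i<2\bar n$. Apply the reflection argument of Lemma 3 within component $i$, leaving the other components fixed. The expected numbers of its rare training rows and columns are each at most $m_i/4$. So the loss is $\gtrsim\omega_i^{2+2\alpha}2^{-i\beta}$. The argument of App. A, applied within component $0$, gives the term $n^{-\alpha}$.

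**Upper bound.** By duality assume $N\le T$. Discard features if necessary so that $N\le\omega_0T/16$. This changes $n$ by at most a constant factor, and we may assume that $n$ is large. Use the gated rule with $r=N$ and $\tau=1$. By Eq. (8), it suffices to bound $\langle\widehat y^{\,2}\mathbf 1\{\ell_x>1\}\rangle$ for each $(N',T')$.

By Eq. (12), the components with $2^i>T/\log^6T$ contribute at most

$$\sum_{2^i>T/\log^6T}\|\Phi_i\|_{L^2}^2\lesssim T^{-\beta}\log^{6\beta}T .$$

For the other components, consider a column class of probability $\nu_t$, and regard component $0$ as one class. Given the training rows, the feature vectors in this class are independent centered Gaussians with a common covariance. Its rank $d$ is at most $\bar d$, where $\bar d=N$ in component $0$ and $\bar d=m_i$ in component $i$.

Suppose that the test column and $K\ge4\bar d$ training columns lie in this class. By Eqs. (5) and (6), $\ell_x$ is at most a variable with law $\chi_d^2/\chi^2_{K-d+1}$. This exceeds $1$ with probability exponentially small in $K$. Thus, whenever $T'\nu_t\ge8\bar d$, the Chernoff bound gives

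$$\Pr(\ell_x>1\mid\text{test column in class }t)\lesssim e^{-cT\nu_t}$$

for an absolute constant $c>0$.

Component $0$ meets this condition by our choice of $N$. If $i\ge1$ and $2^i\le T/\log^6T$, each class of component $i$ on which $\Phi$ is nonzero has $\nu_t\gtrsim i^{-4}m_i2^{-i}$. So $T\nu_t\gtrsim m_i\log^2T$, and the condition holds there too. All these conditional probabilities are therefore uniformly smaller than any power of $1/T$. Since $q>2$, Hölder's inequality shows that their total contribution is negligible. ∎

Every exponent in $[\alpha_\star,\alpha]$ thus occurs along $N=T$ in a fixed self-dual model. By Theorem 1(b), no smaller exponent occurs in the class.

Now take $\beta<\alpha$ and a budget $NT=\mathcal C$. Up to logarithms, Eq. (16) gives the loss $\mathcal C^{-\beta/2}$ at $N=T$. The optimum is instead at

$$(N,T)\approx\big(\mathcal C^{\frac{\beta}{\alpha+\beta}},\,\mathcal C^{\frac{\alpha}{\alpha+\beta}}\big)\qquad\text{or}\qquad\big(\mathcal C^{\frac{\alpha}{\alpha+\beta}},\,\mathcal C^{\frac{\beta}{\alpha+\beta}}\big),$$

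where the loss is $\mathcal C^{-\alpha\beta/(\alpha+\beta)}$. The loss is exactly symmetric, but its minimizers are not. In this sense the best allocation breaks the duality spontaneously.

For example, take sub-exponential features with $\alpha=1$ and $\beta=2/3$. The best allocations are $T\approx N^{3/2}$ and $N\approx T^{3/2}$. They give loss $\mathcal C^{-2/5}$, compared with $\mathcal C^{-1/3}$ at equiparameterization.

## VI. Conclusions

We have found what the two one-variable laws of Ref. [5], together with a moment bound, imply about the joint scaling of a random feature model. They guarantee the rate in Eq. (14), with a logarithmic allowance in the sub-exponential case, and no better rate. Adding a power-law spectrum and exact duality does not improve the exponent at $N=T$. Nor does it make equal allocation optimal. The additive law needs further structure, such as the concentration assumed in Ref. [7].

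Our examples are designed to be extremal, and we make no claim that practical networks realize them. They do suggest a quantity to measure. By Eq. (8), any loss of the gated rule beyond the order of the additive law comes from pairs in which the task and the test sample both have high leverage. Label noise, other teacher distributions, and the remaining range for plain ridge regression are left open.

## Appendix A: One-variable laws and the Gaussian model

**Objective and test loss.** For fixed rows, let $a(g)$ be the minimum defining $A$, and let $l(g)$ be its first term. Differentiating at the minimizer gives $l=a-g\,\partial_ga$, so $\partial_g(a/g)=-l/g^2$. Also $a/g\to0$ as $g\to\infty$. Integrating and averaging,

$$L_A(n',g)\le A(n',g)=g\int_g^\infty L_A(n',g')\,\frac{dg'}{g'^2}. \tag{A1}$$

Hence the bound (4) for $L_A$ implies the same bound for $A$, up to a factor $1+\alpha$.

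**Spectral lower bounds.** Let $\phi_j=\Phi(u_j,\cdot)$ and $\widehat\Sigma=n'^{-1}\sum_{j=1}^{n'}\phi_j\otimes\phi_j$. The operator $\langle\widehat\Sigma\rangle$ has eigenvalues $\lambda_I$, with eigenvectors $e_I$. The residual of population ridge regression is $g(\widehat\Sigma+g)^{-1}\phi_0$. So

$$L_A=g^2\sum_I\lambda_I\big\langle e_I^{\mathsf T}(\widehat\Sigma+g)^{-2}e_I\big\rangle .$$

By Jensen's inequality, each bracket is at least $(\lambda_I+g)^{-2}$. Moreover, the fitted function lies in a space of dimension at most $n'$ that is independent of $\phi_0$. Together these facts give

$$L_A(n',g)\ge\max\Big\{\sum_{I>n'}\lambda_I,\ \sum_I\frac{\lambda_Ig^2}{(\lambda_I+g)^2}\Big\}. \tag{A2}$$

If $\lambda_I\asymp I^{-1-\alpha}$ and $g\le1$, the right side is $\gtrsim n'^{-\alpha}+g^{\alpha/(1+\alpha)}$.

**Upper bound for the Gaussian model.** Put $r=\min(n',g^{-1/(1+\alpha)})$ and $k=\lfloor r/4\rfloor$. If $k=0$, use $\theta=0$. Otherwise take the shortest $\theta$ that matches the first $k$ coordinates of $u_0$. By Eq. (5), $\langle|\theta|^2\rangle\le2k/n'$. This $\theta$ is independent of the remaining coordinates, so

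$$A(n',g)\le(1+2k/n')\sum_{I>k}I^{-1-\alpha}+2gk\lesssim r^{-\alpha}.$$

By symmetry $B=A$. Conditioning on $x$ and using Jensen's inequality gives $\|\Phi_{\rm G}\|_{L^s}\le s\,\|\Phi_{\rm G}\|_{L^2}$ for $s\ge2$.

**Lower bound for all rules in the Gaussian model.** Let $\Lambda=\mathrm{diag}(I^{-1-\alpha})$. Reveal every latent vector except $x_0$ to the student. The test features determine $x_0$ only on the span of $\Lambda^{1/2}u_1,\dots,\Lambda^{1/2}u_N$. Let $\Pi$ project onto the orthogonal complement of this span. The conditional variance of $\widehat y$ is $|\Pi\Lambda^{1/2}u_0|^2$. Its mean is $\langle\mathrm{tr}\,\Pi\Lambda\rangle\ge\sum_{I>N}I^{-1-\alpha}$. Together with the dual bound, this gives $\mathcal L_\star(N,T)\gtrsim n^{-\alpha}$.
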